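# A Short Regret Analysis of Regenerative Policy Optimization in Irreducible Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Policy Optimization, Average Reward, Regeneration, Log Barrier.

## Abstract

Powell, Kwon, Xie and Lyu (2026) gave a policy optimization algorithm for finite average reward Markov decision processes whose expected regret is $\tilde O(\sqrt{AC_{\rm cov}h^6T})$ for large $T$, where $A$ is the number of actions. They assume that every policy induces an irreducible chain, has coverage coefficient at most $C_{\rm cov}$, and reaches a known state in expected time at most $h$. We give a short proof of their theorem with the same algorithm, step size, assumptions and rate. The proof consists of five elementary lemmas. Beyond the Markov property, the only outside result it needs is the textbook formula for a stationary distribution in terms of a return cycle.

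## 1 Introduction

In an average reward Markov decision process (MDP), the agent learns from one unbroken trajectory. Policy optimization (PO) must therefore evaluate each policy without restarts. The usual remedy is to wait for the chain to mix, which fails if the chain is periodic.

Powell et al. (2026) instead cut the trajectory at its visits to a fixed state $\bar s$. They estimate the $Q$-function from the resulting independent cycles and pass it to an optimistic log-barrier update. The algorithm is easy to state, but its analysis is long. It has to control a random geometric series, an average with a random number of terms, a random number of episodes, and the drift of the $Q$-function. It also imports a stability lemma from Wei et al. (2020).

**Question.** *How much of this machinery does the regret bound need?*

Little of it is needed, for four reasons.

1. Each estimate of the average reward lies in a known interval $[0,L]$ and has mean at most one. Its variance is therefore at most $L$, and the series never has to be squared.
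2. Once we condition on which cycles visit a state, the $Q$-estimate at that state is an ordinary i.i.d. average.
3. One Poisson equation gives both the performance difference formula and the drift of $Q$. One Lagrange condition gives both the stability and the regret of the update.
4. A complete episode has nonnegative expected regret. We may therefore add episodes until their number is deterministic.

**Contributions**

- We reprove Theorem 5.1 of Powell et al. (2026) under its original assumptions of irreducibility, coverage and bounded hitting time, with these parameters known to the algorithm. We make the logarithmic factor and a sufficient size of $T$ explicit. The rate is theirs, and our contribution is the shorter argument.
- The proof quotes no lemma from that paper or from the online learning literature. In particular, it includes a proof of the stability lemma that the original imports.

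**Notation.** We write $\mathbb P^\pi_s,\mathbb E^\pi_s$ for the law and expectation under policy $\pi$ from state $s$. A second subscript $a$ fixes the first action. We abbreviate $r_t=r(s_t,a_t)$, $\pi(s)=\pi(\cdot|s)$ and $Q(s)=Q(s,\cdot)$. Products, quotients and inequalities of vectors are coordinatewise. For a probability vector $p$, the local norm is
$$\|g\|_p:=\|pg\|_2\le\|g\|_\infty .$$
The symbol $\lesssim$ hides absolute constants only, and $\tilde O$ also hides logarithms.

## 2 Related Work

**Q-learning.** Value-based methods attain $\tilde O(\sqrt T)$ regret in weakly communicating MDPs (Zhang & Xie, 2023) and under a bounded hitting time to one state (Agrawal & Agrawal, 2025).

**Policy Optimization.** The closest work is Powell et al. (2026), which contains the only earlier proof of the theorem that we know. We keep its outer plan, which comes from Even-Dar et al. (2009) and Wei et al. (2020): reduce to an online problem at each state, then split the prediction error into noise and drift. Table 1 lists what changes within that plan.

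Ganesh & Aggarwal (2025) obtain $\tilde O(\sqrt T)$ regret for an actor-critic method in unichain MDPs. Lee et al. (2026) bound the single-trajectory sample complexity of policy mirror ascent in weakly communicating MDPs. Both concern other algorithms and parameters.

**Sources of the techniques.** Perturbing the Poisson equation is classical (Schweitzer, 1968; Cao, 2007). Our conditioning argument is the usual one for first-visit Monte Carlo (Singh & Sutton, 1996). Applying Markov's inequality in blocks is standard, and is also the first step of the original tail bound.

Regret and stability bounds like Lemma 9.1 are known (Rakhlin & Sridharan, 2013; Wei & Luo, 2018; Wei et al., 2020; Anagnostides et al., 2022). Our proof uses the familiar equivalence of mirror descent with follow-the-regularized-leader, together with the potential argument for the latter (see Orabona, 2019). A direct bound on the Lagrange multiplier takes the place of Hessian estimates.

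*Table 1: The two proofs. Numbers in the middle column refer to Powell et al. (2026).*

| Step | Original proof | This proof |
|---|---|---|
| Drift of $Q$ | Truncated series of matrix powers (12.3) | The equation behind performance difference |
| Truncation error | Exponential moments and an optimized Chernoff bound (10.4, 10.5) | Markov's inequality in blocks |
| Variance of $\hat J$ | Second moment of a random series (11.2, 11.3) | $z^2\le Lz$ on $[0,L]$ |
| Chance that a cycle visits $s$ | Paley–Zygmund (11.4) | Expected number of visits |
| Random sample size | Three-case stopping time argument (11.5) | Condition on which cycles visit $s$ |
| Stability of the update | Quoted without proof (12.1) | Cauchy–Schwarz |
| Regret of the update | Bregman identities and Taylor expansion (12.2) | A scalar inequality |
| Number of episodes | Random, bounded in mean (12.6) | Deterministic |

## 3 Preliminaries

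The MDP has a finite state set $\mathcal S$, an action set $\mathcal A$ of size $A$, a kernel $P$, and rewards $r(s,a)\in[0,1]$. A stationary policy $\pi$ induces a transition matrix $P_\pi$ and mean rewards $r^\pi(s)=\sum_a\pi(a|s)r(s,a)$.

Every $P_\pi$ will be irreducible. It then has a unique stationary distribution $\mu^\pi>0$, and the average reward is $J^\pi=\langle\mu^\pi,r^\pi\rangle$. Let $\pi^*$ be an optimal policy, with average reward $J^*$ and stationary distribution $\mu^*$. The regret is
$$R_T=\sum_{t=0}^{T-1}(J^*-r_t).$$

Fix a state $\bar s$ and let $\tau=\inf\{t\ge1:s_t=\bar s\}$. A *cycle* runs from a visit to $\bar s$ until just before the next one. Under a fixed policy, successive cycles are i.i.d. by the strong Markov property. Every finite irreducible chain, periodic or not, satisfies the cycle formula (Levin & Peres, 2017, Section 1.5):
$$\mathbb E^\pi_{\bar s}\sum_{t<\tau}\mathbf 1\{s_t=s\}=\mu^\pi(s)\,\mathbb E^\pi_{\bar s}\tau .\tag{1}$$

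Define
$$Q^\pi(s,a)=\mathbb E^\pi_{s,a}\sum_{t<\tau}(r_t-J^\pi),\qquad V^\pi(s)=\langle\pi(s),Q^\pi(s)\rangle .$$
By (1), $V^\pi(\bar s)=0$. Conditioning on the first transition therefore gives
$$Q^\pi(s,a)=r(s,a)-J^\pi+\sum_{s'}P(s'|s,a)V^\pi(s').\tag{2}$$

## 4 Assumptions and Algorithm

The assumptions and algorithm in this section are those of Powell et al. (2026).

### 4.1 Assumptions

**Assumption 4.1** (Irreducibility and coverage). For every stationary $\pi$, the matrix $P_\pi$ is irreducible and $\sum_s\mu^*(s)/\mu^\pi(s)\le C_{\rm cov}$.

It follows that $C_{\rm cov}\ge1$ and that $t_{\rm hit}:=\sup_{\pi,s}1/\mu^\pi(s)$ is finite.

**Assumption 4.2** (Bounded hitting time). For a known state $\bar s$, we have $\mathbb E^\pi_s\tau\le h$ for all $\pi$ and $s$.

Thus $h\ge1$, and
$$|V^\pi(s)|\le h,\qquad |Q^\pi(s,a)|\le\mathbb E^\pi_{s,a}\tau\le1+h\le2h.\tag{3}$$
The algorithm knows $T$, $h$, $C_{\rm cov}$ and $t_{\rm hit}$.

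### 4.2 Algorithm Details

We make two conventions explicit. All counts, including $t_{\rm hit}$, are rounded up to integers. If $s_0\ne\bar s$, the agent follows its initial policy until it reaches $\bar s$.

For $T\ge3$, set
$$L=\lceil4eh\log T\rceil,\qquad M=\lceil16eh\log^2T\rceil,\qquad N_J=Mt_{\rm hit},\qquad N_Q=\lceil10ht_{\rm hit}\log T\rceil,$$
and $N=N_J+N_Q$. These satisfy
$$2h\le L\lesssim h\log T,\qquad M\ge L\log T,\qquad ht_{\rm hit}\le N\lesssim ht_{\rm hit}\log^2T.\tag{4}$$

**Algorithm 1 (Policy Update).** Start with $\pi_1=\pi_1'$ uniform. In episode $k$, follow $\pi_k$ for $N$ cycles. Compute $\hat J_k$ from the first $N_J$ cycles by Algorithm 2, and $\hat Q_k$ from the other $N_Q$ by Algorithm 3. Then, at every state, set
$$\begin{aligned}\pi'_{k+1}(s)&=\arg\max_{v\in\Delta(\mathcal A)}\ \eta\langle v,\hat Q_k(s)\rangle-D_\psi(v,\pi'_k(s)),\\ \pi_{k+1}(s)&=\arg\max_{v\in\Delta(\mathcal A)}\ \eta\langle v,\hat Q_k(s)\rangle-D_\psi(v,\pi'_{k+1}(s)).\end{aligned}\tag{5}$$
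Here $\Delta(\mathcal A)$ is the probability simplex, $\psi(v)=-\sum_a\log v(a)$, and $D_\psi(v,p)=\psi(v)-\psi(p)-\langle\nabla\psi(p),v-p\rangle$.

**Algorithm 2 (Estimate $J$).** Split the cycles into $t_{\rm hit}$ groups of size $M$. In group $j$, let $X_{j,1},\dots,X_{j,M-1}$ be the lengths of the first $M-1$ cycles, each capped at $L$. Let $G_j$ be the total reward of the last cycle, counting at most its first $L$ steps. Output
$$\hat J_k=\frac1{t_{\rm hit}}\sum_{j=1}^{t_{\rm hit}}W_jG_j,\qquad\text{where}\quad W_j=\frac1L\sum_{i=0}^{M-1}\prod_{\ell=1}^{i}\Big(1-\frac{X_{j,\ell}}L\Big).$$

**Algorithm 3 (Estimate $Q$).** Fix $s$. For each cycle that visits $s$, let $\sigma$ be the time of its first visit and $\sigma'>\sigma$ the time of the next visit to $\bar s$. Form the vector
$$a\mapsto\frac{\mathbf 1\{a_\sigma=a\}}{\pi_k(a|s)}\sum_{t=\sigma}^{\min\{\sigma',\,\sigma+L\}-1}(r_t-\hat J_k).$$
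Output the average of these vectors as $\hat Q_k(s)$, or zero if no cycle visits $s$.

We write $J_k,Q_k,\mu_k$ for $J^{\pi_k},Q^{\pi_k},\mu^{\pi_k}$. Expectation given the history at the start of episode $k$ is denoted by $\mathbb E_k$. For the analysis, the algorithm keeps running after time $T$.

## 5 Theoretical Analysis

**Theorem 5.1.** *Let Assumptions 4.1 and 4.2 hold, let $T\ge3$, and let $0<\eta\le1/(16L^2)$. From any initial state, Algorithm 1 satisfies*
$$\mathbb E R_T\lesssim\frac{Ah^2t_{\rm hit}\log^3T}{\eta}+\frac{\eta C_{\rm cov}h^4T\log^3T}{t_{\rm hit}}+\eta^3h^9T\log^4T.\tag{6}$$
*In particular, there is an absolute constant $c$ such that, whenever $T\ge cAh^3t_{\rm hit}^3\log^4T$, the step size $\eta=\sqrt{At_{\rm hit}^2/(C_{\rm cov}h^2T)}$ gives*
$$\mathbb E R_T\lesssim\sqrt{AC_{\rm cov}h^6T}\,\log^3T.\tag{7}$$

Inequality (7) is the main theorem of Powell et al. (2026). Their step size is the minimum of this $\eta$ and $1/(540L^2)$, and the two choices agree in the stated range of $T$.

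The next lemma contains everything we need to know about the estimates.

**Lemma 5.2.** *Under Assumptions 4.1 and 4.2, if $T\ge N$, then for every $k$ and $s$:*

1. $\|\hat Q_k(s)\|_{\pi_k(s)}\le L^2$;
2. $\|\mathbb E_k\hat Q_k(s)-Q_k(s)\|_\infty\le7h^2/T$;
3. $\mathbb E_k\|\hat Q_k(s)-Q_k(s)\|^2_{\pi_k(s)}\lesssim L^3/(t_{\rm hit}\,\mu_k(s))$.

The three terms in (6) come from the regularizer, the noise bounded in part 3, and the drift of $Q_k$. Sections 7 to 9 give the complete proofs.

## 6 Conclusion

Under irreducibility, coverage and a bounded hitting time, the regret bound of Powell et al. (2026) follows from short arguments about return cycles and the log barrier. We have not tried to improve the power of $h$ or to remove the need to know $h$, $C_{\rm cov}$ and $t_{\rm hit}$.

# Supplementary Materials

Assumptions 4.1 and 4.2 are in force throughout.

## 7 Value Function Properties

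**Lemma 7.1.** *For policies $\pi$ and $\tilde\pi$, let $f(s)=\langle\tilde\pi(s)-\pi(s),Q^\pi(s)\rangle$. Then*
$$J^{\tilde\pi}-J^\pi=\langle\mu^{\tilde\pi},f\rangle\qquad\text{and}\qquad\|Q^{\tilde\pi}-Q^\pi\|_\infty\le6h^2\max_s\|\tilde\pi(s)-\pi(s)\|_1 .$$

*Proof.* Put $\delta=J^{\tilde\pi}-J^\pi$ and $D=V^{\tilde\pi}-V^\pi$. Subtracting the two instances of (2) gives
$$Q^{\tilde\pi}-Q^\pi=-\delta+PD.$$
Averaging over $a\sim\tilde\pi(s)$ turns this into the Poisson equation
$$D=f-\delta+P_{\tilde\pi}D.$$
Pairing it with $\mu^{\tilde\pi}$ gives $\delta=\langle\mu^{\tilde\pi},f\rangle$, so $|\delta|\le\|f\|_\infty$. Since $D(\bar s)=0$, iterating the same equation until time $\tau$ gives
$$D(s)=\mathbb E^{\tilde\pi}_s\sum_{t<\tau}(f(s_t)-\delta),$$
so $\|D\|_\infty\le2h\|f\|_\infty$. Hence $\|Q^{\tilde\pi}-Q^\pi\|_\infty\le3h\|f\|_\infty$. Finally, $|f(s)|\le2h\|\tilde\pi(s)-\pi(s)\|_1$ by (3). ∎

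From now on, let $X=\min\{\tau,L\}$ and $G=\sum_{t<X}r_t$, so that $0\le G\le X\le L$.

**Lemma 7.2.** *For all $\pi,s,a$, we have $\big|\mathbb E^\pi_{s,a}[G-XJ^\pi]-Q^\pi(s,a)\big|\le h/T$.*

*Proof.* Let $n=\lfloor eh\rfloor$. By Markov's inequality, from any state the next $n$ transitions avoid $\bar s$ with probability at most $1/e$. Transitions $2,\dots,L$ contain $\lfloor(L-1)/n\rfloor\ge L/n-1\ge\log T$ disjoint blocks of length $n$. Hence $\mathbb P^\pi_{s,a}(\tau>L)\le1/T$.

The part of the sum defining $Q^\pi(s,a)$ that truncation discards has mean $\mathbb E^\pi_{s,a}[\mathbf 1\{\tau>L\}V^\pi(s_L)]$. Since $|V^\pi|\le h$, the claim follows. ∎

## 8 Guarantees for the Estimates

In this section we condition on the history at the start of episode $k$. We drop the index $k$ and the superscript $\pi_k$.

### 8.1 Analysis of Algorithm 2

**Lemma 8.1.** *We have $0\le\hat J\le L$, and*
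$$\mathbb E\hat J^2\le L,\qquad\operatorname{Var}\hat J\le L/t_{\rm hit},\qquad|\mathbb E\hat J-J|\le2h/T.$$

*Proof.* Since $1\le X_{j,\ell}\le L$, comparison with a geometric series gives $0\le W_j\le1$. So $\hat J$ is the average of $t_{\rm hit}$ i.i.d. variables $W_jG_j\in[0,L]$.

Let $m=\mathbb E_{\bar s}X\ge1$ and $\rho=\mathbb E_{\bar s}G/m\in[0,1]$. Independence of the cycles gives
$$\mathbb E[W_jG_j]=\frac{m\rho}{L}\sum_{i<M}(1-m/L)^i=\rho\big(1-(1-m/L)^M\big)\le1.$$
Applying $z^2\le Lz$ to $\hat J$ and to each $W_jG_j$ now gives the second moment and variance bounds.

For the bias, $(1-m/L)^M\le e^{-M/L}\le1/T$ by (4). Also, $|\rho-J|\le|\mathbb E_{\bar s}[G-XJ]|\le h/T$ by Lemma 7.2 and $V(\bar s)=0$. ∎

### 8.2 Analysis of Algorithm 3 and Proof of Lemma 5.2

Fix $s$ and write $\|\cdot\|=\|\cdot\|_{\pi(s)}$. Let $\alpha$ be the probability that a cycle visits $s$. Let $I\sim\mathrm{Bin}(N_Q,\alpha)$ count the cycles of Algorithm 3 that do so. The cycles of Algorithm 3, and hence $I$, are independent of $\hat J$.

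*The law of the estimate.* Given that a cycle visits $s$, its part from the first visit onward is distributed as a path under $\mathbb P_s$ stopped at $\tau$. This is the strong Markov property. Moreover, independent cycles stay independent when we condition on which of them visit $s$, because this conditions each cycle on an event of its own. Thus, given $(I,\hat J)$ with $I\ge1$, the vector $\hat Q(s)$ is an average of $I$ independent copies of
$$\zeta(a)=\frac{\mathbf 1\{a_0=a\}}{\pi(a|s)}(G-X\hat J),\qquad(a_0,X,G)\sim\mathbb P_s .$$
This vector has at most one nonzero coordinate, so
$$\|\zeta\|=|G-X\hat J|\le L\max\{1,\hat J\}.\tag{8}$$
By Lemma 7.2, its conditional mean $\bar\zeta$ satisfies
$$\bar\zeta(a)-Q(s,a)=(J-\hat J)\,\mathbb E_{s,a}X+\varepsilon(a),\tag{9}$$
where $\varepsilon(a)$ is nonrandom, $|\varepsilon(a)|\le h/T$, and $\mathbb E_{s,a}X\le2h$.

*The number of samples.* The expected number of visits to $s$ in a cycle is at least $\mu(s)$ by (1). It is also at most $\alpha\,\mathbb E_s\tau\le\alpha h$. Hence $\alpha\ge\mu(s)/h$, and $N_Q\alpha\ge t_{\rm hit}\mu(s)\log T\ge\log T$. It follows that
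$$\mathbb P(I=0)\le\frac1T,\qquad\mathbb E\frac1{I+1}=\int_0^1(1-\alpha+\alpha z)^{N_Q}dz\le\frac1{N_Q\alpha}\le\frac1{t_{\rm hit}\mu(s)}.\tag{10}$$

*Part 1.* This follows from (8), $\hat J\le L$ and the triangle inequality.

*Part 2.* We have $\mathbb E\hat Q(s)=\mathbb P(I>0)\,\mathbb E\bar\zeta$. By (3), (9), (10) and Lemma 8.1,
$$\|\mathbb E\hat Q(s)-Q(s)\|_\infty\le2h\cdot\frac{2h}T+\frac hT+\frac{2h}T\le\frac{7h^2}T .$$

*Part 3.* For $I\ge1$, the bias–variance decomposition, (8) and $1/I\le2/(I+1)$ give
$$\mathbb E\big[\|\hat Q(s)-Q(s)\|^2\,\big|\,I,\hat J\big]\le\|\bar\zeta-Q(s)\|_\infty^2+\frac{2L^2(1+\hat J^2)}{I+1}.$$
This also holds for $I=0$, when the left side is at most $4h^2\le L^2$.

Now take expectations. The first term contributes $\lesssim h^2L/t_{\rm hit}$, by (9), Lemma 8.1 and $h/T\le h/N\le1/t_{\rm hit}$. The second contributes at most $2L^2(1+L)/(t_{\rm hit}\mu(s))$, by independence, Lemma 8.1 and (10). Both are $\lesssim L^3/(t_{\rm hit}\mu(s))$. ∎

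## 9 Analysis of Algorithm 1 and Proof of Theorem 5.1

### 9.1 Stability and Regret of the Update

The next lemma is deterministic. Fix a state $s$, and write $p_k=\pi_k(s)$, $p_k'=\pi_k'(s)$, $g_k=\hat Q_k(s)$ and $g_0=0$.

**Lemma 9.1.** *Suppose that $\|g_k\|_{p_k}\le B$ for all $k$ and that $\eta B\le1/16$. Then:*

1. *For all $k$, we have $p_{k+1}\le(1+16\eta B)p_k\le2p_k$.*
2. *For every $K$ and every $u\in\Delta(\mathcal A)$ with $u\ge1/(AT)$,*
$$\sum_{k=1}^K\langle u-p_k,g_k\rangle\le\frac{A\log T}\eta+\eta\sum_{k=1}^K\|g_k-g_{k-1}\|_{p_k}^2 .$$

*Proof.* The barrier keeps the maximizers in (5) strictly positive. Their Lagrange conditions say that
$$1/p'_{k+1}-1/p'_k+\eta g_k\qquad\text{and}\qquad1/p_{k+1}-1/p'_{k+1}+\eta g_k$$
are constant vectors, meaning multiples of $(1,\dots,1)$. Put $Z_k=g_1+\dots+g_k$ and $Z_0=0$. Summing from the uniform start shows that
$$1/p_k+\eta(Z_{k-1}+g_{k-1})\quad\text{is a constant vector for every }k\ge1.\tag{11}$$

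*Part 1.* We use induction on $k$. The induction hypothesis, or $g_0=0$ when $k=1$, gives $\|g_{k-1}\|_{p_k}\le2B$. Put $p=p_k$, $q=p_{k+1}$ and $w=\eta p(2g_k-g_{k-1})$, so that $\|w\|_2\le4\eta B$.

Subtracting two consecutive instances of (11) and multiplying by $p$ gives, for some scalar $\lambda$,
$$p/q=1-w+\lambda p .$$
Pair this with $p$. Since $\sum_ap(a)^2/q(a)\ge1$ by Cauchy–Schwarz, we obtain
$$\lambda\|p\|_2^2\ge\langle p,w\rangle\ge-\|p\|_2\|w\|_2 .$$
As $p(a)\le\|p\|_2$, this implies $\lambda p(a)\ge-\|w\|_2$ for every $a$. Therefore
$$p/q\ge1-2\|w\|_2\ge1-8\eta B\ge(1+16\eta B)^{-1}.$$

*Part 2.* For positive $v\in\Delta(\mathcal A)$, let $\Phi_k(v)=\eta\langle v,Z_k\rangle+\sum_a\log v(a)$. Put $y=v/p_k$ and $x=\eta p_k(g_k-g_{k-1})$. By part 1, $\|x\|_2\le3\eta B<1/2$. Since $v-p_k$ is orthogonal to constant vectors, (11) gives
$$\Phi_k(v)-\Phi_k(p_k)=\sum_a\big[\log y_a-(y_a-1)(1-x_a)\big]\le\sum_a\big[-x_a-\log(1-x_a)\big]\le\|x\|_2^2 .$$
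The first inequality is $\log z\le z-1$ at $z=y_a(1-x_a)$. The second holds because $|x_a|\le1/2$.

Since $\Phi_k(p_k)=\Phi_{k-1}(p_k)+\eta\langle p_k,g_k\rangle$, it follows that
$$\max\Phi_k\le\max\Phi_{k-1}+\eta\langle p_k,g_k\rangle+\eta^2\|g_k-g_{k-1}\|_{p_k}^2 .$$
Sum over $k$, and use $\max\Phi_0=-A\log A$ and $\Phi_K(u)\ge\eta\langle u,Z_K\rangle-A\log(AT)$. ∎

### 9.2 Proof of Theorem 5.1

If $T<N$, then $R_T\le N$, which the first term of (6) covers. So assume $T\ge N$. Put $K=\lceil T/N\rceil$, so that $NK\le2T$.

*Step 1: a fixed number of episodes.* Each episode lasts at least $N$ steps, so only episodes $k\le K$ can start before time $T$. By (1), the conditional expected regret of the whole of episode $k$ is
$$N\,\mathbb E^{\pi_k}_{\bar s}[\tau]\,(J^*-J_k)\in\big[0,\ Nh(J^*-J_k)\big].$$
Whether episode $k$ starts before $T$ is known when it starts. The episodes that do so therefore have total expected regret at most $Nh\sum_{k\le K}\mathbb E[J^*-J_k]$.

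Their total regret differs from $R_T$ only through the initial wait for $\bar s$ and the steps of the last episode from time $T$ onward. The wait has mean length at most $h$. Given the history at time $T$, the last episode needs at most $N$ further visits to $\bar s$ under a fixed policy, which take mean time at most $Nh$. Since $|J^*-r_t|\le1$,
$$\mathbb ER_T\le Nh\Big(2+\sum_{k=1}^K\mathbb E[J^*-J_k]\Big).\tag{12}$$

*Step 2: one state.* By Lemma 5.2(1), Lemma 9.1 applies at every state with $B=L^2$. Its first part gives
$$\|\pi_k(s)-\pi_{k-1}(s)\|_1=2\sum_a\big(\pi_k(a|s)-\pi_{k-1}(a|s)\big)_+\le32\eta L^2 .$$
Hence $\|Q_k-Q_{k-1}\|_\infty\lesssim\eta h^2L^2$ by Lemma 7.1.

Now fix $s$, use the notation of Section 9.1, and let $\xi_k(s)=\|g_k-Q_k(s)\|_{p_k}$. The triangle inequality and $p_k\le2p_{k-1}$ give
$$\|g_k-g_{k-1}\|_{p_k}\lesssim\xi_k(s)+\xi_{k-1}(s)+\eta h^2L^2\qquad(k\ge2).$$
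For $k=1$, the left side is at most $L^2$.

Take $u=(1-1/T)\pi^*(s)+1/(AT)$, so that $\|u-\pi^*(s)\|_1\le2/T$. The vector $p_k$ is known at the start of episode $k$, so (3) and Lemma 5.2(2) give
$$\mathbb E\langle\pi^*(s)-p_k,Q_k(s)\rangle\le\mathbb E\langle u-p_k,g_k\rangle+18h^2/T .$$
Summing over $k$ and applying Lemma 9.1(2) yields
$$\sum_{k=1}^K\mathbb E\langle\pi^*(s)-\pi_k(s),Q_k(s)\rangle\lesssim\frac{A\log T}\eta+\eta\sum_{k=1}^K\mathbb E\,\xi_k(s)^2+\eta^3Kh^4L^4 .\tag{13}$$
Here the first term absorbs $\eta L^4$ and $Kh^2/T$, both of which are at most $1/\eta$.

*Step 3: averaging over states.* Average (13) with weights $\mu^*(s)$. Apply Lemma 7.1 on the left, and Lemma 5.2(3) with Assumption 4.1 on the right:
$$\sum_{k=1}^K\mathbb E[J^*-J_k]\lesssim\frac{A\log T}\eta+\frac{\eta KC_{\rm cov}L^3}{t_{\rm hit}}+\eta^3Kh^4L^4 .$$
Substituting into (12), and using (4) and $NK\le2T$, proves (6).

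Finally, take $\eta^2=At_{\rm hit}^2/(C_{\rm cov}h^2T)$. The first two terms of (6) then both equal the right side of (7). If $T\ge cAh^3t_{\rm hit}^3\log^4T$, then
$$\eta^2\le\frac1{c\,h^5t_{\rm hit}\log^4T}.$$
For a large enough absolute constant $c$, this gives $\eta\le1/(540L^2)$, so (6) applies. It also shows that the ratio of the third term of (6) to the second, namely $\eta^2h^5t_{\rm hit}\log T/C_{\rm cov}$, is at most one. This proves (7). ∎
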